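# Private Information Retrieval with Eavesdroppers under Arbitrary Patterns: Bounds, Zero-Error Capacities and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user retrieves one of $K\ge2$ messages replicated at $N$ databases. The index must be hidden from every set in a collusion pattern, and the messages must be hidden from an eavesdropper who taps one set in an eavesdropping pattern. For threshold patterns, where any $T$ databases may collude and any $E$ may be tapped, Wang and Skoglund bounded the capacity, and Wang, Sun and Skoglund determined it under vanishing error. We prove an outer bound and a zero-error inner bound for arbitrary pairs of patterns, with three consequences.

First, when any $E<T$ databases may be tapped, we determine the zero-error capacity and the least common randomness for several families of colluding $T$-sets. These include all threshold patterns, which answers the zero-error question of Wang, Sun and Skoglund. Second, for every pair of patterns, a linear program decides between two alternatives: the capacity equals that of symmetric retrieval for all large $K$, or it exceeds it for every $K$. Third, no algorithm decides whether the capacity equals a given rational number, even when $K\ge2$ is fixed, any two databases may be tapped, and the maximal colluding sets are triples. This last result uses a theorem of Yashfe on almost entropic matroids.

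## I. Introduction

Private information retrieval (PIR), introduced by Chor et al. [1], lets a user download a message while keeping its index secret from the databases. Its capacity is the largest possible ratio of message size to download size. Sun and Jafar found the capacity for replicated databases [2], and then for the case where any $T$ of them collude [3].

Wang and Skoglund [4] studied the problem with an eavesdropper who sees the traffic of any $E$ databases and must learn nothing about the messages. For $E\le T$ and zero-error decoding, they placed the capacity between

$$\frac{1-T/N}{1-(T/N)^K}-\frac{E}{KN}\qquad\text{and}\qquad\Big(1-\frac TN\Big)\frac{1-\frac EN(T/N)^{K-1}}{1-(T/N)^K}.\tag{1}$$

Wang, Sun and Skoglund [5] closed this gap under vanishing error. For $E<T$ the capacity is

$$\Big(1-\frac EN\Big)\Big(1+\frac{T-E}{N-E}+\dots+\Big(\frac{T-E}{N-E}\Big)^{K-1}\Big)^{-1}.\tag{2}$$

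Their scheme has zero error when $T\le N-E$. They asked whether zero error is also possible when $T>N-E$ [5, Observation 4].

A second line of work replaces thresholds by patterns, that is, by prescribed families of sets [6]. Without an eavesdropper, Yao, Liu and Kang [7] expressed the capacity of every collusion pattern through a linear program. Cheng, Liu and Kang [8] did the same under arbitrary collusion and eavesdropping patterns for *symmetric* PIR, in which the user may learn only the desired message. They left open ordinary PIR with both patterns [8, Section IV-D].

This paper studies that problem. We extend the two bounds of [4] to arbitrary patterns, in a form that is tight with zero error for all thresholds and for several other families. The upper bound in (1) turns out to be the exact capacity for disjoint colluding groups of size $T$. We also characterize the patterns whose capacity equals the symmetric capacity at some finite $K$. Our bounds are not claimed to meet for all patterns. Indeed, we prove that the exact capacity is undecidable, so the linear programs of [7] and [8] have no analogue here.

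The scheme uses the subset-sum layout of [3] and, as in [5], removes the noise with the dual of the noise code. We use only the dual words supported on colluding sets to measure the cost of privacy, and we handle them all with one rank-metric code [9]. Rank-metric and array codes appeared in other PIR schemes in [10], [11]. The outer bound refines the recursions of [3]–[5]. The undecidability proof follows the use of Dowling geometries and sofic groups by Kühne and Yashfe [12], and relies on a theorem of Yashfe [13]. Our contribution there is the link between these geometries and the capacity.

## II. Model

### A. Notation

Write $[1:N]=\{1,\dots,N\}$ and $X_{\mathcal A}=(X_n)_{n\in\mathcal A}$. For a real vector $d$, put $d(\mathcal A)=\sum_{n\in\mathcal A}d_n$. A set function $c$ is *supermodular* if $c(\mathcal A\cup\mathcal B)+c(\mathcal A\cap\mathcal B)\ge c(\mathcal A)+c(\mathcal B)$. Throughout, $K\ge2$ and

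$$G(\gamma)=1+\gamma+\dots+\gamma^{K-1}.$$

### B. Problem Description

**Replicated databases:** Each database stores independent messages $W_1,\dots,W_K$, uniform on $\mathbb F_q^L$. The designer chooses $q$ and $L$, and entropies are in $q$-ary units. All random variables have finite range.

**Patterns:** Two nonempty families of subsets of $[1:N]$ are given, the *colluding sets* and the *tapped sets*. Both are closed under taking subsets, and every singleton is colluding. An *$E$-threshold eavesdropper* is one whose tapped sets are the sets of size at most $E$.

**Queries and answers:** The user has private randomness $U$, and the databases share randomness $S$. The variables $U$, $S$ and $W_{[1:K]}$ are independent. To retrieve $W_k$, the user sends database $n$ a query $Q_n^{[k]}$ determined by $(k,U)$. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},W_{[1:K]},S)$.

**Constraints:**

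- *User-privacy:* for every colluding set $\mathcal T$, the law of $Q_{\mathcal T}^{[k]}$ does not depend on $k$. The same then holds for $(Q_{\mathcal T}^{[k]},A_{\mathcal T}^{[k]},W_{[1:K]},S)$.
- *System-privacy:* $I(W_{[1:K]};Q_{\mathcal E}^{[k]},A_{\mathcal E}^{[k]})=0$ for every tapped set $\mathcal E$ and every $k$.

**Definition 1.** The *rate* of a scheme is $R=L/\sum_nH(A_n^{[k]})$, which does not depend on $k$. Its *secrecy rate* is $\rho=H(S)/L$. Put $\delta=\max_kH(W_k\mid A^{[k]}_{[1:N]},U)/L$. The *zero-error capacity* $C_0$ is the supremum of rates with $\delta=0$. The *capacity* $C$ is the supremum of limiting rates of sequences of schemes with $\delta\to0$. Empty suprema are $0$.

Clearly $C_0\le C$. The model of [4] uses $C_0$, and that of [5] uses $C$.

## III. Main Result

The outer bound is stated through set functions that measure the redundancy among the answers.

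**Definition 2.** A function $c$ on subsets of $[1:N]$ is *admissible* if it is nondecreasing, supermodular, and zero on every tapped set. A *certificate* consists of a number $\gamma\ge0$ and a random colluding set $\mathsf T$ such that

$$c([1:N])\ge\gamma\,\mathbb E\,c(\mathsf T)\quad\text{for every admissible }c.\tag{3}$$

**Theorem 1 (Outer bound).** For arbitrary patterns, let $(\gamma,\mathsf T)$ be a certificate and $\mathsf E$ a random tapped set. Put $\tau_n=\Pr(n\in\mathsf T)$ and $\eta_n=\Pr(n\in\mathsf E)$. Then

$$C\le\overline R=1-\min_n\frac{(G(\gamma)-1)\tau_n+\eta_n}{G(\gamma)}.$$

Moreover, every scheme satisfies $\rho\,\overline R\ge(1-\delta)\min_n\eta_n$.

For the inner bound, assign $w_n\ge0$ coordinates of $\mathbb F_q^w$ to database $n$, where $w=\sum_nw_n\ge1$. For a linear code $Z\subseteq\mathbb F_q^w$, let $Z|_{\mathcal A}$ be its projection onto the coordinates of the databases in $\mathcal A$. Let $Z^\perp_{\mathcal A}$ be the space of dual codewords supported on those coordinates.

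**Theorem 2 (Inner bound).** For arbitrary patterns, suppose that $\dim Z|_{\mathcal E}=\sum_{n\in\mathcal E}w_n$ for every tapped set $\mathcal E$, and put $z=\dim Z$. Let $P\subseteq Z^\perp$ be a subspace of dimension $p$, and let $1\le u\le p$ be an integer. If $Z^\perp_{\mathcal T}\subseteq P$ and $\dim Z^\perp_{\mathcal T}\le u$ for every colluding set $\mathcal T$, then

$$C_0\ge\underline R=1-\frac{z+u}{w}+\frac{u}{w\,G(p/u)}.$$

The scheme is linear over $\mathbb F_q$ and has $\rho=z/(w\underline R)$. If $Z^\perp_{\mathcal T}=0$ for all colluding $\mathcal T$, then $C_0\ge1-z/w$.

For $0\le E<T\le N$, define

$$\Phi(\gamma)=1-\frac TN+\frac{T-E}{N\,G(\gamma)}.$$

**Theorem 3 (Capacity with a threshold eavesdropper).** With an $E$-threshold eavesdropper, $C_0=C=\Phi(\gamma)$ in each of the following cases.

(a) The databases form $g$ groups of equal size. The maximal colluding sets have size $T>E$, and each lies inside one group. Within a group, every $(E+1)$-set lies in the same positive number of them. Here $\gamma=(N-gE)/(T-E)$.

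(b) $E=1$, $T=2$, and the colluding pairs are the edges of a vertex-transitive graph with $g$ components and no isolated vertices. Here $\gamma=N-g$.

(c) $E=2$, $T=3$, the databases are the $N=2^a-1$ nonzero vectors of $\mathbb F_2^a$ with $a\ge2$, and the maximal colluding sets are the lines $\{x,x',x+x'\}$. Here $\gamma=N-a$.

In each case, one zero-error scheme attains both the capacity and the least secrecy rate, which is $E/(NC)$.

*Remark:* Three cases show how this relates to earlier work.

- **Case 1 (any $T$ databases collude):** Part (a) with $g=1$ gives $\Phi\big(\frac{N-E}{T-E}\big)$, which equals (2). So (2) is the zero-error capacity for all $E<T\le N$. The scheme is explicit, has $L=(N-E)^K$, and works over every field with $q\ge N$.
- **Case 2 (disjoint groups of size $T$):** Part (a) gives $\Phi(N/T)$, which equals the upper bound in (1).
- **Case 3 (Fano plane):** Let $N=7$ and $K=E=2$. The capacity is $3/5$ when the seven lines collude, and $25/42$ when all triples collude. The linear programs of [7] and [8] have the value $7/3$ for both patterns, so their values do not determine the capacity.

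A *cover* assigns nonnegative weights to colluding sets and to tapped sets so that every database receives total weight at least $1$. A set of both kinds has a separate weight in each role. Let $F$ be the least total weight of a cover. Among covers of weight $F$, let $\lambda$ be the largest fraction of the weight placed on tapped sets. Both numbers are given by linear programs. The capacity of symmetric PIR is $1-1/F$ [8].

**Theorem 4 (Dichotomy for arbitrary patterns).** Put $\gamma_0=\max\{1,(1-\lambda)F\}$.

(a) If $\lambda>0$, then $C_0=C=1-1/F$ whenever $G(\gamma_0)\ge1/\lambda$. This condition holds for all $K\ge1/\lambda$, and for all $K\ge2$ if $\lambda F\ge1$.

(b) If $\lambda=0$, then for every $K$,

$$1-\frac1F<C_0\le C\le1-\frac1F+\frac1{F\,G(F)}.$$

*Remark:* For thresholds with $E\ge T$ we have $\lambda=1$, and (a) gives the capacity $1-E/N$ of [4, Theorem 1]. More generally, $\lambda>0$ whenever the tapped sets lower the least weight of a cover. The upper bound in (b) is the capacity without an eavesdropper [7].

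**Theorem 5 (Undecidability).** Fix $K\ge2$, $T=3$ and a $2$-threshold eavesdropper. No algorithm decides, from $N$ and a list of triples forming the maximal colluding sets, whether $C=\Phi(N-3)$. The same holds for $C_0$.

*Remark:* In particular, no algorithm turns the patterns into a finite rational linear program whose value is the capacity. The theorem makes no claim about approximating the capacity.

## IV. Outer Bound for Arbitrary Patterns

### A. The Redundancy of a Scheme

Fix a scheme and put $L'=(1-\delta)L$. For $0\le j\le K-1$, define

$$f_j(\mathcal A)=\frac1{K!}\sum_\pi H\big(A_{\mathcal A}^{[\pi(j+1)]}\mid W_{\pi(1)},\dots,W_{\pi(j)},U\big),$$

where $\pi$ runs over the permutations of $[1:K]$. Each $f_j$ is nondecreasing and submodular. Put

$$D=f_0([1:N]),\qquad d_n=f_0([1:n])-f_0([1:n-1]).$$

Then $d_n\ge0$, $d([1:N])=D$ and $R\le L/D$. Submodularity gives $d(\mathcal A)\le f_0(\mathcal A)$. Finally, let

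$$c_j(\mathcal A)=\max_{\mathcal B\subseteq\mathcal A}\big(d(\mathcal B)-f_j(\mathcal B)\big),\qquad s_j=c_j([1:N]).\tag{4}$$

**Lemma 6.** Each $c_j$ is admissible, and $s_0=0$. For every colluding $\mathcal T$ and every tapped $\mathcal E$,

$$c_j(\mathcal T)\ge L'-D+d(\mathcal T)+s_{j-1}\qquad(1\le j\le K-1),\tag{5}$$

$$s_{K-1}\le D-L'-d(\mathcal E),\tag{6}$$

and $H(S)\ge d(\mathcal E)$.

*Proof.* Given $U$, the joint law of $(A_{\mathcal A}^{[k]},W_{[1:K]})$ depends only on the value of $Q_{\mathcal A}^{[k]}$. Hence user-privacy implies that $H(A_{\mathcal T}^{[k]}\mid W_{\mathcal J},U)$ does not depend on $k$, for any $\mathcal J\subseteq[1:K]$. Likewise, system-privacy implies $I(A_{\mathcal E}^{[k]};W_{[1:K]}\mid U)=0$.

The difference $f_0(\mathcal B)-f_j(\mathcal B)$ is the average of $I(A_{\mathcal B}^{[\pi(j+1)]};W_{\pi(1)},\dots,W_{\pi(j)}\mid U)$. It is therefore nondecreasing in $\mathcal B$ and zero on tapped sets. Since $d-f_j\le f_0-f_j$, with equality at $\emptyset$ and at $[1:N]$, we get

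$$c_j(\mathcal E)=0,\qquad s_j=D-f_j([1:N]).$$

In particular $s_0=0$. The function $c_j$ is nondecreasing by definition. Its supermodularity follows by applying that of $d-f_j$ to maximizers in (4).

If $k\notin\mathcal J$, then $I(W_k;A_{[1:N]}^{[k]}\mid W_{\mathcal J},U)\ge L'$. So for every $\mathcal A$,

$$H(A_{[1:N]}^{[k]}\mid W_{\mathcal J},U)\ge L'+H(A_{\mathcal A}^{[k]}\mid W_{\mathcal J},W_k,U).$$

Take $k=\pi(j)$ and $\mathcal J=\{\pi(1),\dots,\pi(j-1)\}$.

For $j\le K-1$ and $\mathcal A=\mathcal T$, the superscript on the right may be changed to $\pi(j+1)$. Averaging over $\pi$ gives $f_{j-1}([1:N])\ge L'+f_j(\mathcal T)$. This yields (5), because $c_j(\mathcal T)\ge d(\mathcal T)-f_j(\mathcal T)$.

For $j=K$ and $\mathcal A=\mathcal E$, averaging gives $f_{K-1}([1:N])\ge L'+f_0(\mathcal E)\ge L'+d(\mathcal E)$, which is (6).

Finally, $H(S)\ge H(A_{\mathcal E}^{[k]}\mid W_{[1:K]},U)=H(A_{\mathcal E}^{[k]}\mid U)$ for each $k$. Thus $H(S)\ge f_0(\mathcal E)\ge d(\mathcal E)$. ∎

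### B. Proof of Theorem 1

Write $G=G(\gamma)$ and $\varepsilon=L'-D+\mathbb E\,d(\mathsf T)$. By (3) and (5),

$$s_j\ge\gamma(\varepsilon+s_{j-1})\quad(1\le j\le K-1),\qquad\text{so}\qquad s_{K-1}\ge(G-1)\varepsilon.\tag{7}$$

Combining this with the average of (6) over $\mathsf E$ gives

$$G\,(D-L')\ge\sum_nd_n\big((G-1)\tau_n+\eta_n\big)\ge G\,D\,(1-\overline R).$$

Hence $L'\le D\overline R$, and so $(1-\delta)R\le\overline R$. Also $H(S)\ge\mathbb E\,d(\mathsf E)\ge D\min_n\eta_n$, which gives the bound on $\rho$. ∎

### C. Constructing Certificates

Part (b) of the next lemma is a conditional form of Shearer's inequality.

**Lemma 7.** Let $c$ be admissible and let $\mathcal A_1,\mathcal A_2,\ldots\subseteq\mathcal A$ be finitely many sets.

(a) If each $\mathcal A_i$ meets the union of its predecessors in a tapped set, then $c(\mathcal A)\ge\sum_ic(\mathcal A_i)$.

(b) Suppose that all the $\mathcal A_i$ contain a tapped set $\mathcal E$. Let weights $\beta_i\ge0$ satisfy $\sum_{i:\,n\in\mathcal A_i}\beta_i\le1$ for each $n\in\mathcal A\setminus\mathcal E$. Then $c(\mathcal A)\ge\sum_i\beta_ic(\mathcal A_i)$.

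*Proof.* Part (a) follows by induction from supermodularity and monotonicity. For (b), add the elements of $\mathcal A\setminus\mathcal E$ to $\mathcal E$ one at a time. Let $\Delta_n\ge0$ be the increase of $c$ when $n$ is added, so that $\sum_n\Delta_n=c(\mathcal A)$. Supermodularity gives $c(\mathcal A_i)\le\sum_{n\in\mathcal A_i\setminus\mathcal E}\Delta_n$. Multiply by $\beta_i$ and sum. ∎

## V. Inner Bound for Arbitrary Patterns

### A. Example: $N=4$, $K=2$, $E=1$, Colluding Sets $\{1,2\}$ and $\{3,4\}$

Each message has $7$ bits, and the user wants $W_1$. Let $a_1,\dots,a_7$ be linearly independent combinations of $W_1$, and $b_1,b_2$ linearly independent combinations of $W_2$, all chosen uniformly by the user.

Database 1 returns three uniformly random combinations of all message bits, each masked by its own bit of $S$. The other answers are determined by the following sums.

| | bit 1 | bit 2 | bit 3 |
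|---|---|---|---|
| $A_1+A_2$ | $a_1$ | $b_1$ | $a_3+b_2$ |
| $A_3+A_4$ | $a_2$ | $b_2$ | $a_4+b_1+b_2$ |
| $A_1+A_3$ | $a_5$ | $a_6$ | $a_7$ |

Every answer carries the three noise bits, and the user decodes all the $a_i$ from the table. Beyond one uniform query, a colluding pair sees only the coefficients of its own row. That row involves two independent combinations of each message. No colluding pair sees the last row, which can therefore be filled with desired bits. The rate is $7/12=\Phi(2)$.

### B. A Rank-Metric Code

**Lemma 8.** For every $q$ and $1\le u\le p$ there is a subspace $\mathcal G\subseteq\mathbb F_q^{p\times p}$ with two properties.

(i) The first $u$ columns determine a member of $\mathcal G$.

(ii) If $\mathbf F$ is a $u'\times p$ matrix of rank $u'\le u$, then $\mathbf X\mapsto\mathbf F\mathbf X$ maps $\mathcal G$ onto $\mathbb F_q^{u'\times p}$.

*Proof.* Take the Gabidulin code [9], formed by the matrices of the $\mathbb F_q$-linear maps $x\mapsto\sum_{i=0}^{u-1}\alpha_ix^{q^i}$ on $\mathbb F_{q^p}$. A nonzero polynomial of this form has at most $q^{u-1}$ roots. Hence $\dim\mathcal G=pu$, and every nonzero member has rank greater than $p-u$. This proves (i).

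If $u'=u$ and $\mathbf F\mathbf X=0$, then $\mathbf X$ has rank at most $p-u$, so $\mathbf X=0$. The map in (ii) is thus injective, and it is onto by dimension. For $u'<u$, extend $\mathbf F$ by further rows. ∎

### C. The General Scheme

Put $y=w-z$. Choose three matrices:

- a $w\times z$ matrix $\mathbf B$ whose columns are a basis of $Z$;
- a $y\times w$ matrix $\mathbf H$ whose rows are a basis of $Z^\perp$, with the first $p$ rows spanning $P$;
- a $w\times y$ matrix $\mathbf J$ with $\mathbf H\mathbf J=\mathbf I$.

The answers will form a $w\times M$ matrix. Its columns are divided into blocks indexed by the nonempty sets $\mathcal K\subseteq[1:K]$. A block with $|\mathcal K|=j$ has $m_j=u^{K-j}(p-u)^{j-1}$ columns, where $0^0=1$. By the binomial theorem, the blocks containing a given index have $p^{K-1}$ columns in total, and

$$M=u^{K-1}G(p/u),\qquad(p-u)M=p^K-u^K.\tag{8}$$

Call the first $p$ rows of a $y\times M$ matrix $\mathbf X$ its *upper part*, written $\mathbf X^{\rm up}$. Suppose the user wants $W_l$.

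For each nonempty $\mathcal K\not\ni l$, fix a partition of the columns of blocks $\mathcal K$ and $\mathcal K\cup\{l\}$ into *bundles*. A bundle has $u$ columns from $\mathcal K$, followed by $p-u$ columns from $\mathcal K\cup\{l\}$. This is possible because, for $j<K$, $u$ divides $m_j$ and $(p-u)m_j/u=m_{j+1}$.

Define subspaces $\mathcal X_k\subseteq\mathbb F_q^{y\times M}$ as follows.

- $\mathcal X_l$ consists of the matrices whose upper part vanishes on the blocks not containing $l$.
- For $k\ne l$, $\mathcal X_k$ consists of the matrices that vanish outside the upper part of the blocks containing $k$, and whose upper part on every bundle lies in $\mathcal G$.

Set

$$L=\dim\mathcal X_l=p^K+(y-p)M=(y-u)M+u^K.\tag{9}$$

Every $\mathcal X_k$ has dimension at most $L$.

For each $k$, the user draws a uniform linear surjection $\Theta_k:\mathbb F_q^L\to\mathcal X_k$ and a uniform linear map $\Xi_k:\mathbb F_q^L\to\mathbb F_q^{z\times M}$. All these maps are independent. Let

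$$\Psi_k=\mathbf J\Theta_k+\mathbf B\Xi_k.$$

The query to database $n$ consists of its $w_n$ rows of $\Psi_1,\dots,\Psi_K$. The common randomness is a uniform $z\times M$ matrix $S$. Each database returns its rows of

$$\mathbf A=\sum_k\Psi_k(W_k)+\mathbf BS.$$

**Decodability.** The user computes $\mathbf H\mathbf A=\sum_k\Theta_k(W_k)$. The interference $\sum_{k\ne l}\Theta_k(W_k)$ is confined to the upper parts of the bundles, and on each bundle it belongs to $\mathcal G$. The first $u$ columns of that upper part contain no contribution from $W_l$. By Lemma 8(i), the user can recover the interference and subtract it. This leaves $\Theta_l(W_l)$, and $\Theta_l$ is bijective. Decoding thus succeeds for every value of the random variables.

**System-privacy.** The rows of $\mathbf B$ that belong to a tapped set are linearly independent. The corresponding rows of $\mathbf BS$ are therefore uniform and independent of the messages and queries.

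**User-privacy.** Fix a colluding set $\mathcal T$ and put $u'=\dim Z^\perp_{\mathcal T}\le u$. Since $Z^\perp_{\mathcal T}\subseteq P$, this space has a basis formed by the rows of $[\mathbf F\ \ \mathbf 0]\mathbf H$, where $\mathbf F$ is a $u'\times p$ matrix of rank $u'$. Let $\mathbf R$ be this basis restricted to the coordinates of $\mathcal T$, and let $\Psi_{k,\mathcal T}$ be the rows of $\Psi_k$ sent to $\mathcal T$. Then

$$\ker\mathbf R=Z|_{\mathcal T},\qquad\mathbf R\Psi_{k,\mathcal T}=\mathbf F\Theta_k^{\rm up}.$$

On the rows of $\mathcal T$, the term $\mathbf B\Xi_k$ is uniform among the linear maps annihilated by $\mathbf R$. So, given $\Theta_k$, the map $\Psi_{k,\mathcal T}$ is uniform among the solutions $\Psi$ of $\mathbf R\Psi=\mathbf F\Theta_k^{\rm up}$. The maps for different $k$ are independent. It therefore suffices to show that the law of $\mathbf F\Theta_k^{\rm up}$ does not depend on $l$.

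Let $\Omega_k$ be the space of $u'\times M$ matrices supported on the blocks containing $k$. The map $\mathbf X\mapsto\mathbf F\mathbf X^{\rm up}$ sends $\mathcal X_k$ onto $\Omega_k$. For $k=l$, this holds because $\mathbf F$ has full row rank. For $k\ne l$, the blocks containing $k$ are a disjoint union of bundles, and Lemma 8(ii) applies to each.

Hence $\mathbf F\Theta_k^{\rm up}$ is a surjection $\mathbb F_q^L\to\Omega_k$. Its law is invariant under composition with $GL_L(\mathbb F_q)$, which acts transitively on such surjections. It is thus uniform among them, whatever $l$ is.

**Rate.** The user downloads $wM$ symbols. By (8) and (9), $L/(wM)=\underline R$ and $\rho=zM/L=z/(w\underline R)$.

If all the spaces $Z^\perp_{\mathcal T}$ vanish and $y\ge1$, use $M=1$, $L=y$, $\mathcal X_l=\mathbb F_q^{y\times1}$, and $\mathcal X_k=0$ for $k\ne l$. Now $\mathbf H\mathbf A=\Theta_l(W_l)$, and the queries to every colluding set are uniform. The rate is $1-z/w$. For $y=0$ this bound is trivial. This proves Theorem 2. ∎

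## VI. Patterns for Which the Bounds Meet

### A. Proof of Theorem 3

Let $\mathsf E$ be a uniform $E$-set, and take all $w_n=1$. In each case we give two objects:

- a certificate $(\gamma,\mathsf T)$ with $\tau_n=T/N$ for all $n$;
- an $[N,E]$ MDS code $Z$ and a space $P$ as in Theorem 2, with $u=T-E$ and $p=\gamma u$.

The MDS property gives $\dim Z^\perp_{\mathcal A}=|\mathcal A|-E$ whenever $|\mathcal A|\ge E$. Theorems 1 and 2 then give $\overline R=\underline R=\Phi(\gamma)$, together with matching statements on $\rho$.

(a) Choose a group uniformly, then a uniform $E$-subset $\mathcal E$ of it, and then a uniform maximal colluding set $\mathsf T\supseteq\mathcal E$ in that group. Given these first two choices, each other member of the group lies in $\mathsf T$ with probability $(T-E)/(N/g-E)$. Hence $\tau_n=T/N$. Lemma 7(b) inside each group and Lemma 7(a) across the groups give (3).

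Let $Z$ be a Reed–Solomon code, and let $P$ be the sum of the spaces $Z^\perp_{\mathcal A}$ over the groups $\mathcal A$. Then $p=N-gE$. For $g=1$, (9) gives $L=(N-E)^K$.

(b) Order the $N-g$ edges of a spanning forest so that each meets its predecessors in at most one vertex. Lemma 7(a) applies to this sequence and to its images under automorphisms. Let $\mathsf T$ be the image of a uniform forest edge under a uniform automorphism. Then (3) holds, and transitivity gives $\tau_n=2/N$.

Let $Z$ be the repetition code, and let $P$ consist of the vectors that sum to zero on each component. Then $p=N-g$.

(c) List the $N-a$ vectors of Hamming weight at least $2$ in order of nondecreasing weight. For each, choose a line through it whose other two points have smaller weight. Each line has a point outside its predecessors, so Lemma 7(a) applies. Average over $GL_a(\mathbb F_2)$ as in (b).

Identify $\mathbb F_2^a$ with $\mathbb F_q$, where $q=2^a$, and let

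$$Z=\{(\alpha x+\alpha'x^2)_{x\ne0}:\alpha,\alpha'\in\mathbb F_q\}.$$

This code is MDS, because $xx'(x+x')\ne0$ for distinct nonzero $x,x'$. Let $P$ be the $\mathbb F_q$-span of the binary Hamming code $\{v\in\mathbb F_2^N:\sum_xv_xx=0\}$. It has dimension $N-a$, and it lies in $Z^\perp$ because squaring is additive. It contains the indicator vector of each line $\mathcal T$, which spans $Z^\perp_{\mathcal T}$. ∎

### B. Proof of Theorem 4

Take a cover of weight $F$ that puts weight $\lambda F$ on tapped sets. By moving weight from sets to their subsets, we may assume that each database receives weight exactly $1$. Let $\mathsf T$ and $\mathsf E$ be distributed in proportion to the colluding and the tapped weights. If one kind has total weight zero, take the empty set for it. Then

$$(1-\lambda)\tau_n+\lambda\eta_n=1/F\quad\text{for all }n.\tag{10}$$

Inequality (3) holds with $\gamma=1$ by monotonicity, and with $\gamma=(1-\lambda)F$ by Lemma 7(b) with $\mathcal E=\emptyset$. Admissible functions are nonnegative, so it holds for every $\gamma\in[0,\gamma_0]$.

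By linear programming duality, there are integers $w_n\ge0$ and $t\ge1$ with $w=Ft$ such that every colluding or tapped set has at most $t$ coordinates.

(a) Choose $\gamma\in[0,\gamma_0]$ with $G(\gamma)=1/\lambda$. Theorem 1 and (10) give $C\le1-1/F$. For the reverse inequality, take a $[w,t]$ MDS code $Z$, as in [8]. All the spaces $Z^\perp_{\mathcal T}$ vanish, so $C_0\ge1-1/F$. The two sufficient conditions follow from $G(\gamma_0)\ge K$ and $G(\gamma_0)\ge1+(1-\lambda)F$.

(b) Theorem 1 with $\gamma=F$ gives the upper bound. No optimal cover uses a tapped set. By strict complementarity [14], we can therefore choose the $w_n$ so that every tapped set has at most $z$ coordinates, for some integer $z<t$. Apply Theorem 2 to a $[w,z]$ MDS code with $P=Z^\perp$ and $u=t-z$. This gives $C_0>1-t/w=1-1/F$. ∎

## VII. Undecidability for Colluding Triples

In this section $T=3$, and the tapped sets are the sets of size at most $E=2$.

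### A. Geometries and Known Results

A set function is *almost entropic* if it is a limit of functions $\mathcal A\mapsto H(X_{\mathcal A})$. These functions form a closed convex cone, which contains all functions $\mathcal A\mapsto H(X_{\mathcal A}\mid Y)$. We need two closure properties. Let $f$ be almost entropic on $[1:N]$.

- **Convolution** (Matúš [15]): for every nonnegative vector $d$, the function $\mathcal A\mapsto\min_{\mathcal B\subseteq\mathcal A}\big(f(\mathcal B)+d(\mathcal A\setminus\mathcal B)\big)$ is almost entropic.
- **Tightening** (Matúš and Csirmaz [16]): the function $\mathcal A\mapsto f(\mathcal A)-\sum_{n\in\mathcal A}\big(f([1:N])-f([1:N]\setminus\{n\})\big)$ is almost entropic.

A *triangular presentation* $(\Sigma,\mathcal R)$ consists of a finite set $\Sigma$ with an involution $x\mapsto x^{-1}$, an element $e=e^{-1}$, and a set of relators $\mathcal R\subseteq\Sigma^3$. We require that:

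- $\mathcal R$ contains every $(x,x^{-1},e)$;
- $\mathcal R$ is closed under cyclic shifts and under $(x,x',x'')\mapsto(x''^{-1},x'^{-1},x^{-1})$;
- distinct relators agree in at most one position.

It presents a group $\langle\Sigma\mid\mathcal R\rangle$, in which the involution is inversion and each relator has product $1$.

Its *partial Dowling geometry* [12], [13] has three *joints* $b_1,b_2,b_3$ and three points $x_1,x_2,x_3$ for each $x\in\Sigma$. The lines are the three *long lines*

$$\ell_i=\{b_i,b_{i+1}\}\cup\{x_i:x\in\Sigma\}\qquad(i\bmod3)$$

and the triples $\{x_1,x'_2,x''_3\}$ with $(x,x',x'')\in\mathcal R$. A set of at most two points has rank equal to its size. A larger set has rank $2$ if it lies on a line, and rank $3$ otherwise.

**Lemma 9 (Yashfe [13, Sections 4–7]).** If this rank function is almost entropic, then every $x\in\Sigma\setminus\{e\}$ is nontrivial in $\langle\Sigma\mid\mathcal R\rangle$.

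Suppose $m=|\Sigma|\ge2$. The *PIR instance* of $(\Sigma,\mathcal R)$ has the $N=3m+3$ points as databases and the collinear triples as maximal colluding sets.

### B. The Outer Bound and Its Equality Case

**Lemma 10.** This instance has $C\le\Phi(N-3)$. If equality holds, there is an almost entropic function $r$ with $r(\mathcal A)=|\mathcal A|$ for $|\mathcal A|\le2$, with $r(\mathcal T)=2$ for every collinear triple, and with $r([1:N])=3$.

*Proof.* Choose a long line uniformly. With probability $\beta=\frac{m-2}{2(m^2-1)}$, select its two joints. Otherwise select a uniform pair of its other $m$ points. Form $\mathsf T$ by adding a uniform third point of the line.

A given joint lies in $\mathsf T$ with probability

$$\frac23\Big(\beta+\frac{1-\beta}m\Big)=\frac1{m+1}=\frac3N.$$

The other points are equally likely and $|\mathsf T|=3$, so $\tau_n=3/N$ for all $n$. Apply Lemma 7(a) to $\ell_1,\ell_2,\ell_3$, and then inside each long line to the $m$ triples through the selected pair. This gives (3) with $\gamma=3m=N-3$. Theorem 1, with $\mathsf E$ a uniform pair, gives $C\le\Phi(\gamma)$.

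Suppose equality holds, and take schemes with $\delta\to0$ and $R\to\Phi(\gamma)$. Since $(1-\delta)R\le L'/D\le\Phi(\gamma)$, we have $L'/D\to\Phi(\gamma)$. Rescale $L'$, $d$, $f_j$ and $c_j$ so that $D=N$. These quantities are then bounded, so we may pass to a subsequential limit. The limit satisfies (4)–(7), its $c_j$ are admissible, and its $f_j$ are almost entropic. It has $L'=N-3+\varepsilon$ with $\varepsilon=1/G(\gamma)$.

By (6) and (7), every pair $\mathcal E$ satisfies

$$1-\varepsilon=(G(\gamma)-1)\varepsilon\le s_{K-1}\le3-\varepsilon-d(\mathcal E).$$

Thus $d(\mathcal E)\le2$ for all pairs. Since $d([1:N])=N\ge3$, this forces $d_n=1$ for all $n$. Then $s_{K-1}=(G(\gamma)-1)\varepsilon$, so every step of (7) is an equality. In particular $s_1=\gamma\varepsilon$.

Put $c=c_1/\varepsilon$. This function is admissible and has $c([1:N])=N-3$. By (5), $c(\mathcal T)\ge1$ for every collinear triple. We claim that

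$$c([1:N])-c([1:N]\setminus\{n\})=1\quad\text{for every }n.\tag{11}$$

For a collinear triple $\mathcal T\ni n$, supermodularity bounds the left side below by $c(\mathcal T)-c(\mathcal T\setminus\{n\})\ge1$.

For the other direction, Lemma 7(a) gives $c(\mathcal A)\ge|\mathcal A|-2$ for subsets $\mathcal A$ of a long line. If $n$ is not a joint, apply Lemma 7(a) to the three long lines with $n$ removed. If $n$ is a joint, say $b_1$, apply it to the sequence

$$\ell_1\setminus\{b_1\},\quad\ell_2,\quad\{e_1,e_2,e_3\},\quad\ell_3\setminus\{b_1\}.$$

Both cases give $c([1:N]\setminus\{n\})\ge3m-1=N-4$. This proves (11).

By (4), $d-c_1$ is the convolution of $f_1$ with $d$. Hence $\mathcal A\mapsto|\mathcal A|/\varepsilon-c(\mathcal A)$ is almost entropic. By (11), its tightening is $r(\mathcal A)=|\mathcal A|-c(\mathcal A)$. This function has the required values on sets of size at most two and on $[1:N]$. On a collinear triple it is at most $2$, and so equals $2$ by monotonicity. ∎

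### C. Attaining the Outer Bound

A countable group $\Lambda$ is *sofic* if there is a sequence of maps $\sigma$ from $\Lambda$ to the permutations of $\nu$ points, with $\nu\to\infty$, such that for all fixed $x,x'\in\Lambda$:

- $\sigma_x\sigma_{x'}$ and $\sigma_{xx'}$ differ on $o(\nu)$ points;
- $\sigma_x$ has $o(\nu)$ fixed points if $x\ne1$.

Solvable groups and free groups are sofic, and so are subgroups and direct products of sofic groups [17].

**Lemma 11.** Let $\Sigma$ be a finite subset of a countable torsion-free sofic group. Suppose that $\Sigma$ is closed under inversion, contains $e=1$, and has at least two elements. Let $\mathcal R$ consist of all triples in $\Sigma^3$ with product $1$. Then the PIR instance has $C_0=C=\Phi(N-3)$.

*Proof.* View each $\sigma_x$ as a permutation matrix. For distinct $x,x'\in\Sigma$, the element $x^{-1}x'$ has infinite order. Every fixed positive power of $\sigma_x^{-1}\sigma_{x'}$ thus has $o(\nu)$ fixed points, so this permutation has $o(\nu)$ cycles. It follows that $\operatorname{rank}(\sigma_x-\sigma_{x'})=\nu-o(\nu)$ over every field. For a relator $(x,x',x'')$, we have $\operatorname{rank}(\sigma_x\sigma_{x'}\sigma_{x''}-\mathbf I)=o(\nu)$.

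Take all $w_n=\nu$. Define a code $V$ of dimension $3\nu$ by encoding $(v_1,v_2,v_3)\in(\mathbb F_q^\nu)^3$ as $v_i$ at the joint $b_i$, and as $v_i-\sigma_xv_{i+1}$ at the point $x_i$. The rank estimates give

$$\dim V|_{\mathcal E}=2\nu-o(\nu),\qquad\dim V|_{\mathcal T}\le2\nu+o(\nu)$$

for all pairs $\mathcal E$ and all collinear triples $\mathcal T$. For a triple given by a relator, this holds because the kernel of the projection is isomorphic to the fixed space of $\sigma_x\sigma_{x'}\sigma_{x''}$.

For $q$ large, there is a subcode $V'\subseteq V$ of dimension $2\nu$ with $V'|_{\mathcal E}=V|_{\mathcal E}$ for all pairs. Indeed, each requirement is met when a certain nonzero polynomial in the coordinates of $2\nu$ generators does not vanish. Adding $o(\nu)$ generators to $V'$ gives a code $Z$ with $\dim Z|_{\mathcal E}=2\nu$ for all pairs. Then $z=2\nu+o(\nu)$ and $\dim Z^\perp_{\mathcal T}\le\nu$.

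We have $Z^\perp_{\mathcal T}\subseteq(V')^\perp_{\mathcal T}$. The latter space contains $V^\perp_{\mathcal T}$ with codimension $\dim V|_{\mathcal T}-\dim V'|_{\mathcal T}=o(\nu)$. The number of triples is fixed, so

$$\dim\sum_{\mathcal T}Z^\perp_{\mathcal T}\le\dim V^\perp+o(\nu)=(N-3)\nu+o(\nu).$$

Since $\dim Z^\perp=(N-2)\nu-o(\nu)$, Theorem 2 applies with $u=\nu$ and $p=(N-3)\nu+o(\nu)$. Its rate tends to $\Phi(N-3)$. Lemma 10 gives the matching upper bound. ∎

### D. Proof of Theorem 5

**The groups.** Kharlampovich [18] constructed a finitely presented solvable group $\Gamma_0$ with undecidable word problem. Let $\mathsf F$ be the free group on its generators, and write $\bar v$ for the image in $\Gamma_0$ of $v\in\mathsf F$. Mihailova's subgroup [19]

$$\mathsf M=\{(v,v')\in\mathsf F\times\mathsf F:\bar v=\bar v'\}$$

is generated by the pairs $(x,x)$ for generators $x$ and the pairs $(v,1)$ for defining relators $v$. Let $\Gamma$ be obtained from $\mathsf F\times\mathsf F$ by adjoining a letter $t$ that commutes with these finitely many pairs. Then $\Gamma$ is finitely presented.

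Let $\mathsf B$ be the free abelian group with basis $\{[\alpha]:\alpha\in\Gamma_0\}$, and let $(v,v')$ act on it by $[\alpha]\mapsto[\bar v\alpha\bar v'^{-1}]$. The group $\Lambda=\mathsf B\rtimes(\mathsf F\times\mathsf F)$ is torsion-free, because $\mathsf B$ and $\mathsf F\times\mathsf F$ are. It embeds in the direct product of the solvable group $\mathsf B\rtimes(\Gamma_0\times\Gamma_0)$ with $\mathsf F\times\mathsf F$, so it is sofic.

The stabilizer of $[1]$ is $\mathsf M$. Hence the identity on $\mathsf F\times\mathsf F$ extends, by $t\mapsto[1]$, to a homomorphism $\Gamma\to\Lambda$. For a word $v$, let $\xi\in\Gamma$ be the commutator of $t$ and $(v,1)$. If $\bar v=1$, then $\xi=1$ in $\Gamma$. If $\bar v\ne1$, then $\xi$ has a nontrivial image in $\Lambda$.

**The instances.** Given $v$, compute a finite presentation $\langle\Sigma_0\mid\mathcal R_0\rangle$ of $\Gamma$ whose relators have length three. Here $\Sigma_0$ is closed under formal inversion and contains $e$ and a letter for $\xi$. It suffices to introduce letters for the prefixes of the relators and of $\xi$.

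Call a triangular presentation $(\Sigma,\mathcal R)$ with $|\Sigma|\le|\Sigma_0|^2$ a *candidate* if there is a map $\phi:\Sigma_0\to\Sigma$, respecting $e$ and inversion, such that:

1. $\phi$ sends $\mathcal R_0$ into $\mathcal R$, and $\phi(\xi)\ne e$;
2. for all $x,x'\in\Sigma'=\phi(\Sigma_0)$, some relator in $\mathcal R$ begins with $(x,x')$.

Up to relabeling there are finitely many candidates, and they can be listed from $v$.

**If $\bar v\ne1$, some candidate has $C_0=C=\Phi(N-3)$.** Let $\Sigma'$ be the image of $\Sigma_0$ in $\Lambda$. Put $\Sigma=\Sigma'\Sigma'$, and let $\mathcal R$ consist of all triples in $\Sigma^3$ with product $1$. This is a candidate, and Lemma 11 applies.

**If some candidate has $C=\Phi(N-3)$, then $\bar v\ne1$.** Take $r$ from Lemma 10. Say that $\mathcal A$ *spans* $n$ if $r(\mathcal A\cup\{n\})=r(\mathcal A)$. By submodularity, spanning is transitive, and adding spanned points does not change $r$. Any two points of a line span the whole line.

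We show that every noncollinear triple in the geometry of $(\Sigma',\mathcal R\cap\Sigma'^3)$ spans all $N$ points.

Suppose first that two of its points lie on a long line. The triple spans that line, and then a second long line through the third point. It therefore spans all three joints, and hence everything. This argument applies to any such triple of the full geometry.

Otherwise the triple is $\{x_1,x'_2,x''_3\}$ with $x,x',x''\in\Sigma'$ and $(x,x',x'')\notin\mathcal R$. Condition 2 gives a relator $(x,x',\tilde x)$, and necessarily $\tilde x\ne x''$. The triple spans $\{x_1,\tilde x_3,x''_3\}$, to which the first case applies.

So $r$ restricts to the rank function of the geometry of $(\Sigma',\mathcal R\cap\Sigma'^3)$, which is therefore almost entropic. By Lemma 9, $\phi(\xi)$ is nontrivial in $\langle\Sigma'\mid\mathcal R\cap\Sigma'^3\rangle$. By condition 1, $\phi$ induces a homomorphism from $\Gamma$ to this group. Hence $\xi\ne1$ in $\Gamma$, and $\bar v\ne1$.

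Every candidate satisfies $C_0\le C\le\Phi(N-3)$. Thus $\bar v\ne1$ if and only if some candidate has $C=\Phi(N-3)$, and also if and only if some candidate has $C_0=\Phi(N-3)$. An algorithm for either question would solve the word problem of $\Gamma_0$. ∎
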